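# A short convergence proof for an inertial Halpern-type algorithm for the generalized multiple-set split feasibility problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Eslamian (J. Inequal. Appl. 2024:7) gave a strong convergence theorem for an inertial Halpern-type algorithm in a 2-uniformly convex and uniformly smooth Banach space. The algorithm solves a consistent system of finitely many monotone inclusions, each with an inverse strongly monotone single-valued part, together with split fixed-point constraints for generalized demimetric mappings having the demiclosedness property. We give a short proof of this theorem under its original parameter conditions. One three-point identity, applied to each line of the algorithm, yields a scalar recursion, and one weak compactness argument finishes the proof. No preliminary boundedness step, asymptotic regularity, or case distinction of Maingé's type is needed. The proof also covers unbounded self-adaptive step sizes, which the theorem allows but one step of the original argument does not handle.

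**Mathematics Subject Classification:** 47H05; 47J25; 49J40

**Keywords:** Halpern iteration; Monotone inclusion; Split feasibility; Generalized demimetric mapping; Three-point identity

## 1 Introduction

Let $E$ be a real Banach space with dual $E^*$. Given monotone operators $A:E\to E^*$ and $B:E\to 2^{E^*}$, the monotone inclusion problem asks for a point of $(A+B)^{-1}0=\{x\in E:0\in Ax+Bx\}$. The standard method for it is forward–backward splitting [1, 2]. Strong convergence can be obtained by averaging each iterate with a fixed anchor, following Halpern [3]. Kimura and Nakajo [4] carried this out for inverse strongly monotone $A$ in 2-uniformly convex and uniformly smooth spaces. Inertial variants, which use two consecutive iterates, go back to Polyak [5]; see [6] for the forward–backward case.

In split feasibility problems [7], some constraints are imposed on the image of the unknown under a linear operator. Many such constraints are fixed-point conditions for mappings in the following class, due to Kawasaki and Takahashi [8].

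**Definition 1.1** Let $F$ be a smooth, strictly convex, and reflexive Banach space with duality mapping $J_F$, and let $\zeta\ne0$. A mapping $U:F\to F$ with nonempty fixed-point set $\operatorname{Fix}(U)$ is *$\zeta$-generalized demimetric* if
$$\zeta\langle x-q,J_F(x-Ux)\rangle\ge\|x-Ux\|^2\qquad(x\in F,\ q\in\operatorname{Fix}(U)).$$

Eslamian [9] combined the two problems and sought a point of
$$\Omega=\{x\in E:\ 0\in(A_i+B_i)x\ \text{ and }\ T_ix\in\operatorname{Fix}(U_i),\quad i=1,\dots,m\},\tag{1}$$
where the $T_i:E\to F$ are bounded linear operators and the $U_i$ are generalized demimetric. The main result of that paper, [9, Theorem 3.2], is the strong convergence of an inertial Halpern-type algorithm to the generalized projection of the anchor onto $\Omega$.

The proof in [9], which is the only one known to us, begins by bounding the iterates. It then derives two recursions and treats two cases by Maingé's lemma [10]. In each case it proves asymptotic regularity and applies the variational characterization of the projection. The descent estimate and the weak limit argument for the forward–backward step are quoted from [4].

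The case distinction can be moved into a lemma on real sequences, as in [11] or [12, Lemma 3.1], but this leaves most of the other steps in place. The general Halpern theorem of Aoyama, Kimura and Kohsaka [13, Theorem 4.1] does not apply directly, because the split step need not be strongly relatively nonexpansive (Example 5.1). The same example shows that one inference in [9] needs an upper bound on the step sizes, which is not among the hypotheses.

We prove the full theorem by a shorter route, based on three observations.

- The averaging step satisfies an exact identity. It contains the distance from $x_{n+1}$ to the anchor and to each of the averaged points. The limit can therefore be identified by the minimizing property that defines the projection.
- The resulting recursion needs attention only along subsequences on which that distance to the anchor is bounded. Boundedness of the whole sequence never has to be proved separately.
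- If the split residual of step $n+1$ is charged to step $n$, every constraint is tested near the single point $x_{n+1}$. The length of the split step then plays no role.

Several ingredients are not ours. The three-point identity is the one of Chen and Teboulle [14], and its weighted form is the familiar decomposition of Bregman distances about a mean (see, e.g., [15]). To avoid cases, we divide the residuals by the anchor weight and place them in the perturbation term of Xu's lemma [16]. We know this device from work on split problems in Hilbert spaces, such as [17, 18]. Our contribution is to combine these tools with the three observations above. We quote only the standard Banach space facts listed in Section 2 and prove everything else needed for the theorem.

## 2 Preliminaries

Throughout, $E$ is a 2-uniformly convex and uniformly smooth real Banach space, and $F$ is a smooth, strictly convex, and reflexive real Banach space. We write $\rightharpoonup$ for weak convergence. The space $E$ is reflexive. Its normalized duality mapping $J:E\to E^*$ is a bijection, is uniformly continuous on bounded sets, and has the duality mapping of $E^*$ as its inverse [19]. Put
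$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2 .$$
The function $\phi(\cdot,y)$ is convex and continuous, hence weakly lower semicontinuous. Expanding both sides verifies the *three-point identity*
$$\phi(p,x)=\phi(p,y)+\phi(y,x)+2\langle y-p,Jx-Jy\rangle\qquad(p,x,y\in E).\tag{2}$$

Two constants enter the statement of the theorem. Since $E$ is 2-uniformly convex and $E^*$ is 2-uniformly smooth, there are $c,\gamma>0$ such that [20]
$$\begin{aligned}\|u+h\|^2&\ge\|u\|^2+2\langle h,Ju\rangle+c\|h\|^2&&(u,h\in E),\\ \|u^*+h^*\|^2&\le\|u^*\|^2+2\langle J^{-1}u^*,h^*\rangle+\gamma\|h^*\|^2&&(u^*,h^*\in E^*).\end{aligned}$$
We fix any such pair; these are the constants used in [9]. With $u=y$, $h=x-y$, $u^*=Jx$ and $h^*=Jy-Jx$, the two inequalities read
$$c\|x-y\|^2\le\phi(x,y)\le\gamma\|Jx-Jy\|^2 .\tag{3}$$

If $C\subset E$ is nonempty, closed, and convex, then $\phi(\cdot,v)$ has a unique minimizer on $C$, the *generalized projection* $\Pi_Cv$ [21]. If $B:E\to2^{E^*}$ is maximal monotone and $\lambda>0$, then for each $u\in E$ there is a unique $y$ with $Ju\in Jy+\lambda By$ [22]. The *resolvent* is defined by $J^B_\lambda u=y$.

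An operator $A:E\to E^*$ is *$\eta$-inverse strongly monotone*, where $\eta>0$, if $\langle x-y,Ax-Ay\rangle\ge\eta\|Ax-Ay\|^2$ for all $x,y$. Such an operator is monotone and $(1/\eta)$-Lipschitz. For $U:F\to F$, we call $I-U$ *demiclosed at zero* if $u_k\rightharpoonup u$ and $u_k-Uu_k\to0$ imply $Uu=u$.

We use Xu's lemma [16] for sequences of arbitrary sign (cf. [12, Lemma 2.12]).

**Lemma 2.1** *Let $\beta_n\in(0,1)$ with $\sum\beta_n=\infty$. If real sequences satisfy $a_{n+1}\le(1-\beta_n)a_n+\beta_nt_n$ for large $n$ and $\limsup t_n\le0$, then $\limsup a_n\le0$.*

*Proof* Let $\delta>0$. From some index $N$ on, $a_{n+1}-\delta\le(1-\beta_n)(a_n-\delta)$. Hence $a_{n+1}-\delta\le(a_N-\delta)\prod_{k=N}^n(1-\beta_k)\to0$. □

## 3 Main results

We begin with one lemma for the split step and one for the forward–backward step.

**Lemma 3.1** *Let $T:E\to F$ be bounded and linear, let $U:F\to F$ be $\zeta$-generalized demimetric, and suppose that $K=T^{-1}(\operatorname{Fix}(U))\neq\emptyset$. For $w\in E$ put $d=Tw-UTw$ and $g=\frac{\zeta}{|\zeta|}T^*J_Fd$.*

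(a) *$K$ is closed and convex, and $d\neq0$ implies $g\ne0$.*

(b) *Let $\epsilon>0$ and $z=J^{-1}(Jw-rg)$. If $d\ne0$, assume that $\epsilon<r<\rho-\epsilon$, where $\rho=2\|d\|^2/(\gamma|\zeta|\,\|g\|^2)$. Then*
$$\phi(p,z)\le\phi(p,w)-\frac{\epsilon}{|\zeta|}\|d\|^2\qquad(p\in K).$$

*Proof* By Definition 1.1, every $p\in K$ satisfies
$$\langle w-p,g\rangle\ge\|d\|^2/|\zeta|\qquad\text{for all }w\in E.\tag{4}$$
Conversely, (4) with $w=p$ gives $p\in K$. Thus $K$ is defined by continuous affine inequalities in $p$, and (a) follows.

In (b), if $d=0$ then $z=w$. Otherwise (2), (3) and (4) give
$$\phi(p,w)-\phi(p,z)=2r\langle w-p,g\rangle-\phi(w,z)\ge\frac{2r\|d\|^2}{|\zeta|}-\gamma r^2\|g\|^2=\frac{2\|d\|^2}{|\zeta|}\cdot\frac{r(\rho-r)}{\rho}.$$
Both $r$ and $\rho-r$ exceed $\epsilon$, and one of them is at least $\rho/2$. So $r(\rho-r)\ge\epsilon\rho/2$. □

The facts in the next lemma are known. Part (a) is a form of [4, Lemma 3.1], and (b) and (c) follow from the sum theorem for maximal monotone operators [22]. We give direct proofs.

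**Lemma 3.2** *Let $A:E\to E^*$ be $\eta$-inverse strongly monotone and let $B:E\to2^{E^*}$ be maximal monotone. Put $Z=(A+B)^{-1}0$ and $G_\lambda z=J^B_\lambda J^{-1}(Jz-\lambda Az)$ for $\lambda>0$.*

(a) *If $p\in Z$ and $y=G_\lambda z$, then $\phi(p,y)\le\phi(p,z)-\big(c-\frac{\lambda}{2\eta}\big)\|y-z\|^2$.*

(b) *$q\in Z$ if and only if $\langle s-q,s^*\rangle\ge0$ whenever $s^*\in(A+B)s$. In particular, $Z$ is closed and convex.*

(c) *If $y_k=G_{\lambda_k}z_k$, $\inf\lambda_k>0$, $y_k\rightharpoonup q$ and $y_k-z_k\to0$, then $q\in Z$.*

*Proof* The equation $y=G_\lambda z$ means that $\lambda^{-1}(Jz-Jy)-Az\in By$. For $s^*\in(A+B)s$, the monotonicity of $B$ therefore gives
$$\begin{aligned}\langle y-s,\lambda^{-1}(Jz-Jy)-s^*\rangle&\ge\langle y-s,Az-As\rangle\\&\ge\eta\|Az-As\|^2-\|y-z\|\,\|Az-As\|\ \ge\ -\frac{\|y-z\|^2}{4\eta}.\end{aligned}\tag{5}$$

(a) By (2), $\phi(p,z)-\phi(p,y)=\phi(y,z)+2\langle y-p,Jz-Jy\rangle$. Apply (3) to the first term and (5), with $(s,s^*)=(p,0)$, to the second.

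(b) The condition is necessary because $A+B$ is monotone. Conversely, suppose it holds. Take $0<\lambda<c\eta$ and $s=G_\lambda q$, so that $s^*=\lambda^{-1}(Jq-Js)+As-Aq\in(A+B)s$. By (3), $\langle s-q,Js-Jq\rangle=\frac12(\phi(s,q)+\phi(q,s))\ge c\|s-q\|^2$. Hence
$$0\le\langle s-q,s^*\rangle\le\Big(\frac1\eta-\frac c\lambda\Big)\|s-q\|^2 .$$
This forces $s=q$, so $0=s^*\in(A+B)q$.

(c) Both sequences are bounded, so $\lambda_k^{-1}(Jz_k-Jy_k)\to0$ by the uniform continuity of $J$ on bounded sets. Passing to the limit in (5) gives the condition in (b). □

We can now state and prove the convergence theorem.

**Theorem 3.3** *Let $E$, $F$, $c$ and $\gamma$ be as in Section 2. For $i=1,\dots,m$, assume the following:*

- *$A_i:E\to E^*$ is $\eta_i$-inverse strongly monotone and $B_i:E\to2^{E^*}$ is maximal monotone;*
- *$T_i:E\to F$ is a nonzero bounded linear operator;*
- *$U_i:F\to F$ is $\zeta_i$-generalized demimetric and $I-U_i$ is demiclosed at zero.*

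*Suppose that the set $\Omega$ in (1) is nonempty. Given $v,x_0,x_1\in E$, define for $n\ge1$ and $i=1,\dots,m$*
$$\begin{cases}w_n=J^{-1}\big(Jx_n+\theta_n(Jx_{n-1}-Jx_n)\big),\\ z_{n,i}=J^{-1}\big(Jw_n-r_{n,i}\,l_i\,T_i^*J_Fd_{n,i}\big),\\ y_{n,i}=J^{B_i}_{\lambda_{n,i}}J^{-1}\big(Jz_{n,i}-\lambda_{n,i}A_iz_{n,i}\big),\\ x_{n+1}=J^{-1}\big(\alpha_nJv+\sum_{i=1}^m\gamma_{n,i}Jy_{n,i}\big),\end{cases}\tag{6}$$
*where $l_i=\zeta_i/|\zeta_i|$ and $d_{n,i}=T_iw_n-U_iT_iw_n$. Assume that:*

(i) *$\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$;*

(ii) *$0<\inf_n\lambda_{n,i}\le\sup_n\lambda_{n,i}<2c\eta_i$;*

(iii) *$\gamma_{n,i}\in(0,1)$, $\alpha_n+\sum_i\gamma_{n,i}=1$ and $\liminf_n\gamma_{n,i}>0$;*

(iv) *$|\theta_n|\,\|Jx_n-Jx_{n-1}\|\le\varepsilon_n$, where $\varepsilon_n>0$ and $\varepsilon_n/\alpha_n\to0$;*

(v) *there is $\epsilon>0$ such that, whenever $d_{n,i}\neq0$,*
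$$\epsilon<r_{n,i}<\frac{2\|d_{n,i}\|^2}{\gamma|\zeta_i|\,\|T_i^*J_Fd_{n,i}\|^2}-\epsilon ,$$
*while $r_{n,i}\geq0$ is arbitrary when $d_{n,i}=0$.*

*Then $x_n$ converges strongly to $\Pi_\Omega v$.*

*Proof* By Lemmas 3.1(a) and 3.2(b), the denominator in (v) is nonzero and $\Omega$ is closed and convex. Let $p=\Pi_\Omega v$. By (ii) and (iii), there is $\kappa>0$ with $\kappa\le\gamma_{n,i}\min\{c-\lambda_{n,i}/(2\eta_i),\ \epsilon/|\zeta_i|\}$ for all $n$ and $i$. Put
$$R_n=\kappa\sum_i\big(\|x_{n+1}-y_{n,i}\|^2+\|y_{n,i}-z_{n,i}\|^2\big),\qquad S_n=\kappa\sum_i\|d_{n,i}\|^2,$$
$$a_n=\phi(p,x_n)-S_n,\qquad b_n=\phi(x_{n+1},v)+\frac{R_n+S_{n+1}}{\alpha_n}.$$

*The recursion.* Write (2) with $y=x_{n+1}$ and $x=v,y_{n,1},\dots,y_{n,m}$, and add with weights $\alpha_n,\gamma_{n,1},\dots,\gamma_{n,m}$. The duality pairings cancel by the last line of (6). Using (3) and Lemmas 3.1(b) and 3.2(a), we get
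$$\begin{aligned}\phi(p,x_{n+1})&=\alpha_n\big(\phi(p,v)-\phi(x_{n+1},v)\big)+\sum_i\gamma_{n,i}\big(\phi(p,y_{n,i})-\phi(x_{n+1},y_{n,i})\big)\\&\le\alpha_n\big(\phi(p,v)-\phi(x_{n+1},v)\big)+(1-\alpha_n)\phi(p,w_n)-R_n-S_n .\end{aligned}\tag{7}$$
By (iv), $\|Jw_n-Jx_n\|\le\varepsilon_n$. So (2), (3) and the inequality $2t\le ct^2+1/c$ give
$$\phi(p,w_n)\le\phi(p,x_n)+2\varepsilon_n\|w_n-p\|\le\phi(p,x_n)+\varepsilon_n\phi(p,w_n)+\varepsilon_n/c .$$
For large $n$ we have $\varepsilon_n\le\alpha_n/2$, hence $1-\alpha_n\le(1-\alpha_n/2)(1-\varepsilon_n)$. Since $S_n\ge0$, it follows that
$$(1-\alpha_n)\phi(p,w_n)-S_n\le(1-\alpha_n/2)\,a_n+\varepsilon_n/c .\tag{8}$$
Insert (8) into (7) and subtract $S_{n+1}$ from both sides. For large $n$ this gives
$$a_{n+1}\le\Big(1-\frac{\alpha_n}2\Big)a_n+\alpha_n\Big(\phi(p,v)-b_n+\frac{\varepsilon_n}{c\,\alpha_n}\Big).\tag{9}$$

*The limit.* We claim that $L:=\liminf b_n\ge\phi(p,v)$. We may assume $L<\infty$. In this paragraph, $n$ runs through a subsequence on which $b_n\to L$. Both terms of $b_n$ are nonnegative, so $x_{n+1}$ is bounded by (3), and $R_n+S_{n+1}\le\alpha_nb_n\to0$. After passing to a further subsequence, $x_{n+1}\rightharpoonup q$. Fix $i$.

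- Since $R_n\to0$, we have $y_{n,i}\rightharpoonup q$ and $y_{n,i}-z_{n,i}\to0$. Lemma 3.2(c) gives $0\in(A_i+B_i)q$.
- By (3), $c\|w_{n+1}-x_{n+1}\|^2\le\gamma\varepsilon_{n+1}^2\to0$, so $T_iw_{n+1}\rightharpoonup T_iq$. Since $S_{n+1}\to0$, we have $d_{n+1,i}\to0$. Demiclosedness gives $T_iq\in\operatorname{Fix}(U_i)$.

Thus $q\in\Omega$. By the definition of $p$ and weak lower semicontinuity,
$$\phi(p,v)\le\phi(q,v)\le\liminf\phi(x_{n+1},v)\le L,$$
which proves the claim.

By the claim and (iv), Lemma 2.1 applies to (9) with $\beta_n=\alpha_n/2$. Hence $\limsup a_n\le0$. Finally, (3), (7) and (8) give, for large $n$,
$$c\|x_{n+1}-p\|^2\le\phi(p,x_{n+1})\le\alpha_n\phi(p,v)+\max\{a_n,0\}+\varepsilon_n/c\longrightarrow0 .\qquad\square$$

**Remark 3.4** Theorem 3.3 contains [9, Theorem 3.2]. Conditions (i)–(iii) are the same there, and so is (v), because $l_i/\zeta_i=1/|\zeta_i|$. In place of the bound in (iv), that theorem fixes $\theta^*\in(0,1)$ and requires
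$$0\le\theta_n\le\min\{\theta^*,\ \varepsilon_n/\|Jx_n-Jx_{n-1}\|\},$$
with upper bound $\theta^*$ when $x_n=x_{n-1}$. This implies our bound. Condition (iv) also allows $\theta_n<0$, for which $Jw_n$ extrapolates beyond $Jx_n$.

When $E$ and $F$ are Hilbert spaces, the duality mappings are identities, one may take $c=\gamma=1$, and the limit is the metric projection of $v$ onto $\Omega$.

## 4 Applications

We indicate two specializations, both considered in [9, Section 4]. Let $C_1,\dots,C_m\subset E$ be nonempty, closed, and convex. The normal cone operator $N_{C_i}$ is the subdifferential of the indicator function of $C_i$. It is maximal monotone [23], and its resolvent is $\Pi_{C_i}$.

### 4.1 Variational inequalities

Take $B_i=N_{C_i}$ in Theorem 3.3. The third line of (6) becomes $y_{n,i}=\Pi_{C_i}J^{-1}(Jz_{n,i}-\lambda_{n,i}A_iz_{n,i})$. Under the hypotheses of the theorem, $x_n\to\Pi_\Omega v$. Here $\Omega$ consists of the points $x\in\bigcap_iC_i$ such that, for every $i$, $T_ix\in\operatorname{Fix}(U_i)$ and $\langle y-x,A_ix\rangle\ge0$ for all $y\in C_i$.

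### 4.2 The multiple-set split feasibility problem

**Corollary 4.1** *Let $E$, $F$ and $T_i$ be as in Theorem 3.3, and let $Q_i\subset F$ be closed and convex. Suppose that $\Omega=\bigcap_i(C_i\cap T_i^{-1}Q_i)\ne\emptyset$. In (6), let $U_i=P_{Q_i}$ be the metric projection, let $\zeta_i=1$, and replace the third line by $y_{n,i}=\Pi_{C_i}z_{n,i}$. If (i) and (iii)–(v) hold, then $x_n\to\Pi_\Omega v$.*

*Proof* The metric projection satisfies $\langle P_{Q_i}u-q,J_F(u-P_{Q_i}u)\rangle\ge0$ for $q\in Q_i$ [19], so it is 1-generalized demimetric. Since $Q_i$ is weakly closed, $I-P_{Q_i}$ is demiclosed at zero. Apply Theorem 3.3 with $A_i=0$, $B_i=N_{C_i}$, $\lambda_{n,i}=1$ and $\eta_i=1/c$. □

## 5 An example

The following example explains why $b_n$ contains $S_{n+1}$ and not $S_n$. It is not used in the proof.

**Example 5.1** Let $E=F=\ell_2$ with orthonormal basis $(e_k)$, and take $c=\gamma=1$ and $0<\epsilon<2/3$. Let $Te_k=e_k/k$, $U=0$ and $\zeta=1$. In Lemma 3.1 we then have $K=\{0\}$, and for $w=e_k$,
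$$d=e_k/k,\qquad g=e_k/k^2,\qquad\rho=2k^2 .$$
The step size $r=\rho-2\epsilon$ is admissible and gives $z=-(1-2\epsilon/k^2)e_k$. As $k\to\infty$,
$$\|d\|\to0,\qquad\phi(0,w)-\phi(0,z)\to0,\qquad\text{but}\qquad\|z-w\|\to2 .$$

So neither a small residual nor a small decrease of $\phi$ forces the split step to be short. In particular, the step is not strongly relatively nonexpansive in the sense of [13].

The proof in [9] deduces $Jz_{n,i}-Jw_n\to0$ from $d_{n,i}\to0$ through the bound $r_{n,i}\|T_i^*\|\,\|d_{n,i}\|$. This is valid when the $r_{n,i}$ are bounded, but (v) does not guarantee that. Our proof never needs $z_{n,i}$ to be close to $w_n$. It uses only that $y_{n,i}$, $z_{n,i}$ and $w_{n+1}$ are close to $x_{n+1}$.

## 6 Conclusions

We have proved the strong convergence theorem of [9] under its original hypotheses, including the full range of self-adaptive step sizes. After two elementary one-step lemmas, the argument consists of the recursion (9) and the inequality $\liminf b_n\ge\phi(\Pi_\Omega v,v)$. The inertial term enters only through the bound $\|Jw_n-Jx_n\|\le\varepsilon_n=o(\alpha_n)$, so the proof applies to any perturbation of that size.
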